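\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{ass}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\hh}{\mathcal{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Hh}{\widehat{\mathbf{H}}}
\newcommand{\Cov}{\mathbf{C}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\tht}{\widehat{\theta}}
\newcommand{\fh}{\widehat{f}}
\newcommand{\df}{\mathsf{df}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\Loo}{\mathsf{Loo}}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
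\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator*{\argmin}{arg\,min}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{Beyond the Radius-Margin Bound: Exact Rates for\\ Maximum-Margin Classification through Determinants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the maximum-margin classifier in a Hilbert space, which is the limit of regularized logistic regression on separable data as the regularization vanishes. We prove that on every sample its number of leave-one-out errors is at most $\log_2\det(\Id+\Hh)$, where $\Hh$ is the second-moment operator of the features weighted by the dual variables. The constant is optimal, and the underlying inequality contains both the radius-margin bound and the dimension bound. We then determine the test error, from above and from below, in two noiseless models for which only heuristic predictions were available. For a Mat\'ern kernel of singularity exponent $\xi<d-1$ and any smooth decision boundary in dimension $d\geq3$, the error is of order $n^{-(d-1+\xi)/(3d-3+\xi)}$, as predicted by Paccolat, Spigler and Wyart. For Gaussian features with a power-law spectrum, we give a bias-variance formula valid for every linear target, which yields the exponents predicted by Cui, Loureiro, Krzakala and Zdeborov\'a. Together the two results show that the spectrum of the kernel and the coefficients of the target do not determine the rate. Both hold for logistic regression with polynomially small regularization.
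\end{abstract}

\section{Introduction}

The theory of kernel methods is most precise for least-squares, where a source condition and a capacity condition determine the rate of convergence~\cite{CD}. Marteau-Ferey, Ostrovskii, Bach and Rudi~\cite{MOBR} carried this theory over to the logistic loss and other self-concordant losses. They showed that the Hessian of the risk at its minimizer takes over the role of the covariance operator. Their bounds, like the later ones of~\cite{BMR}, need this minimizer to exist, and they need a regularization parameter $\la$ of order at least $1/n$.

Both requirements fail when the labels are a function of the inputs and the classifier is trained until it fits them. As $\la\to0$, the logistic estimator converges in direction to the \emph{maximum-margin classifier}, or hard-margin support vector machine (SVM)~\cite{RZH},
\begin{equation}\label{eq:svm}
\tht=\argmin_{\theta\in\hh}\ \big\{\|\theta\| \ :\ y_i\,\theta\cdot\Phi(x_i)\geq1,\ i=1,\dots,n\big\},
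\end{equation}
and so does gradient descent on the unregularized logistic loss~\cite{Soudry}. The aim of this paper is to determine the test error of~\eqref{eq:svm} up to constant factors.

The classical guarantee is the radius-margin bound $R^2\,\E\|\tht\|^2/n$, where $R$ bounds the features~\cite{Vapnik}. It does not see the spectrum of the kernel or the geometry of the classes. Work in statistical physics predicts much faster rates in two situations. For smooth decision boundaries in $\R^d$ and kernels with a singularity $|x-x'|^\xi$, $0<\xi<2$, a scaling argument of Paccolat, Spigler and Wyart~\cite{PSW} gives the first rate below. For Gaussian features with capacity exponent $\alpha$ and source exponent $r\leq0$, in the convention of~\cite{MOBR}, Cui, Loureiro, Krzakala and Zdeborov\'a~\cite{CLKZ} obtain the second:
\begin{equation}\label{eq:pred}
n^{-\frac{d-1+\xi}{3d-3+\xi}},\qquad\qquad n^{-\frac{\alpha(1+2r)}{\alpha(1+2r)+2}}.
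\end{equation}
Both agree with simulations. To our knowledge neither has been proved. The first exponent exceeds $1/3$ in every dimension, so it asserts that an isotropic kernel escapes the curse of dimensionality.

We prove both predictions, the first for $d\geq3$. Our starting point is that the principle of~\cite{MOBR}, to measure complexity with the Hessian at the solution, still makes sense at $\la=0$. Suitably normalized, the empirical Hessian becomes $\Hh=\sum_ia_i\,\Phi(x_i)\otimes\Phi(x_i)$, where the $a_i$ are the dual variables of~\eqref{eq:svm}. The radius-margin bound is a bound in terms of the \emph{trace} of $\Hh$. We show that the trace can be replaced by a \emph{log-determinant}, on every sample and with no lower-order term. The dual variables concentrate near the decision boundary, so this determinant sees a space of dimension $d-1$.

Sec.~\ref{sec:main} gives the setting and a summary. Sec.~\ref{sec:free} contains the determinant inequality, Sec.~\ref{sec:gauss} treats source and capacity conditions, and Sec.~\ref{sec:bdry} treats smooth boundaries. Sec.~\ref{sec:sketch} outlines the proofs, which are given in full in the appendix.

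\subsection{Related work}

\paragraph{Leave-one-out bounds.}
The number of leave-one-out errors of~\eqref{eq:svm} is at most $R^2\|\tht\|^2$ and at most $\dim\hh$~\cite{Vapnik}. See~\cite{HK} for a high-probability version and~\cite{RR} for a recent deterministic treatment. Jaakkola and Haussler~\cite{JH} bound the effect of removing one point in terms of its dual variable, and their inequality is the case of singletons in our Thm.~\ref{thm:det}. The span rule of Vapnik and Chapelle~\cite{VC} gives the exact effect when the other support vectors stay the same. Under that hypothesis our inequality would follow from it by taking Schur complements; we need no such hypothesis. Log-determinants also appear in mistake bounds for the second-order perceptron~\cite{CCG}.

\paragraph{Rates for support vector machines.}
Covering numbers give margin bounds that depend on the spectrum~\cite{SBWA,SSSW}. They measure the complexity of a whole ball of $\hh$, and lose a polynomial factor for smooth boundaries (see Sec.~\ref{sec:bdry}). Upper bounds for tuned soft-margin machines with Gaussian kernels are given in~\cite{SS}. Blaschzyk and Steinwart~\cite{BS} gain one dimension by training separate machines near the boundary. We show that a single untuned machine gains this dimension by itself. Minimax rates over classes of boundaries are studied in~\cite{KT,PV}.

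\paragraph{Gaussian features.}
The error of maximum-margin classifiers is known in the limit where dimension and sample size are proportional~\cite{MRSY}. Gaussian comparison has also given non-asymptotic upper bounds for interpolating classifiers~\cite{ZKSSS}, and two-sided bounds for the $\ell_1$-margin with isotropic features~\cite{SDY}. Like these works we use Gordon's theorem, but only to bound $\|\tht\|$.

\section{Main Assumptions and Results}\label{sec:main}

Let $\hh$ be a separable Hilbert space and $\Phi:\X\to\hh$ a feature map. Write $f_\theta(x)=\theta\cdot\Phi(x)$. For a random pair $(x,y)\in\X\times\{-1,1\}$, the \emph{test error} of a function $f$ is $\Risk(f)=\PP(yf(x)\leq0)$. We write $v_i=y_i\Phi(x_i)$, and $\asymp$ denotes equality up to constant factors.

\begin{ass}[Separable i.i.d.\ data]\label{a:iid}
The pairs $(x_i,y_i)$ are independent copies of $(x,y)$, $\E\|\Phi(x)\|^2$ is finite, and problem~\eqref{eq:svm} is almost surely feasible for every $n$.
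\end{ass}

We do not assume a gap between the classes, so $\|\tht\|$ may grow with $n$. The optimality conditions of~\eqref{eq:svm} provide dual variables $a_i\geq0$, which vanish unless $\tht\cdot v_i=1$, such that
\begin{equation}\label{eq:kkt}
\tht=\sum_{i=1}^na_iv_i,\qquad\text{and hence}\qquad\sum_{i=1}^na_i=\|\tht\|^2.
\end{equation}
If they are not unique, any choice will do.

\begin{example}[Estimators]\label{ex:est}
Our exact rates cover three estimators $\fh$.
\begin{itemize}
\item[\textup{(M)}] The maximum-margin classifier $f_{\tht}$.
\item[\textup{(L)}] Logistic regression $f_{\tht_\la}$, where $\tht_\la$ minimizes $\frac1n\sum_i\ell(\theta\cdot v_i)+\frac\la2\|\theta\|^2$ with $\ell(z)=\log(1+e^{-z})$, and $\la>0$ is small.
\item[\textup{(O)}] The SVM with a free offset, $f_\theta+b$, where $(\theta,b)$ minimizes $\|\theta\|$ subject to $y_i(f_\theta(x_i)+b)\geq1$ for all $i$.
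\end{itemize}
\end{example}

\begin{definition}[Leave-one-out errors, Hessian, degrees of freedom]
A superscript $-i$ denotes the solution obtained after deleting the $i$-th constraint, or the $i$-th term of the objective. We set
\[
\Loo=\#\{i:\ y_i\fh^{-i}(x_i)\leq0\},\qquad\Hh=\sum_{i=1}^na_i\,\Phi(x_i)\otimes\Phi(x_i),
\]
\[
\Cov=\E[\Phi(x)\otimes\Phi(x)],\qquad\df_\la=\Tr\big(\Cov(\Cov+\la\Id)^{-1}\big).
\]
\end{definition}

By exchangeability, an estimator trained on $n$ points satisfies
\begin{equation}\label{eq:loo}
\E\,\Risk(\fh)=\frac{\E\,\Loo}{n+1},
\end{equation}
where $\Loo$ is computed on $n+1$ points (with parameter $n\la/(n+1)$ if the estimator is regularized). Our results can be summarized as follows; see also Table~\ref{tab}.

\begin{theorem}[Informal]
On every separable sample, the maximum-margin classifier satisfies
\[
\Loo\leq\log_2\det(\Id+\Hh).
\]
For Gaussian features under a capacity condition, and for Mat\'ern kernels with a smooth decision boundary, the resulting bound on the test error is attained up to a constant, and it gives the rates~\eqref{eq:pred}.
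\end{theorem}

\begin{table}[h]
\centering\small
\begin{tabular}{l|cccl}
\toprule
Assumptions & Bias & Variance & Rate & \\
\midrule
Separability & $\la\,\E\|\tht\|^2$ & $\frac1n\log_2\det(\Id+\Cov/\la)$ & upper bound only & Cor.~\ref{cor:free}\\[3pt]
Source + capacity (Gaussian) & $\la^{1/2+r}$ & $\frac1n\la^{-1/\alpha}$ & $n^{-\frac{\alpha(1+2r)}{\alpha(1+2r)+2}}$ & Thm.~\ref{thm:gauss}, Cor.~\ref{cor:source}\\[3pt]
Smooth boundary & $\la^{1/2}$ & $\frac1n\la^{-\frac{d-1}{d-1+\xi}}$ & $n^{-\frac{d-1+\xi}{3d-3+\xi}}$ & Thm.~\ref{thm:bdry}\\
\bottomrule
\end{tabular}
\caption{Test error of the maximum-margin classifier, with $r\in(-1/2,0]$. The estimator has no parameter. Here $\la$ is a variable of the analysis, and the rate is the minimum over $\la$ of bias plus variance.}\label{tab}
\end{table}

\section{Distribution-Free Bounds}\label{sec:free}

The main inequality also applies to the soft-margin SVM. In the next theorem only, let $\tht$ minimize
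\begin{equation}\label{eq:soft}
\tfrac12\|\theta\|^2+U\sum_{i=1}^n(1-\theta\cdot v_i)_+,\qquad U\in(0,\infty],
\end{equation}
with dual variables $a_i\in[0,U]$. The case $U=\infty$ is~\eqref{eq:svm}. Let $t_i=(1-\tht^{-i}\cdot v_i)_+$ be the leave-one-out hinge loss, so that $i$ is a leave-one-out error exactly when $t_i\geq1$. Let $K_S=(\Phi(x_i)\cdot\Phi(x_j))_{i,j\in S}$.

\begin{theorem}[Determinant inequality]\label{thm:det}
For every sample (separable if $U=\infty$) and every set $S\subset\{i:a_i\leq U/2\}$,
\begin{equation}\label{eq:minor}
\prod_{i\in S}t_i\ \leq\ \det(K_S)\prod_{i\in S}a_i.
\end{equation}
In particular, the maximum-margin classifier satisfies
\begin{equation}\label{eq:det}
2^{\Loo}\ \leq\ \prod_{i=1}^n(1+t_i)\ \leq\ \det(\Id+\Hh).
\end{equation}
\end{theorem}

The proof is in App.~\ref{app:det}. Both inequalities in~\eqref{eq:det} are equalities when the features are orthogonal. The two classical bounds are the extreme cases of~\eqref{eq:minor}. Summing over singletons gives $\Loo\leq\Tr\Hh\leq R^2\|\tht\|^2$. Taking for $S$ the set of all errors shows that they are linearly independent support vectors. The sets of intermediate size give a bound with the bias-variance form of ridge regression.

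\begin{corollary}[Basic bounds]\label{cor:free}
Under Assumption~\ref{a:iid}, the maximum-margin classifier satisfies
\[
\E\,\Risk(\fh)\leq\inf_{\la>0}\Big\{\la\,\E\|\tht_{(n+1)}\|^2+\frac1n\log_2\det(\Id+\Cov/\la)\Big\},
\]
where $\tht_{(n+1)}$ solves~\eqref{eq:svm} on $n+1$ points. Without separability, the soft-margin SVM with $U=1/(n\la)$ satisfies, for all $n$, $\la>0$ and $\theta\in\hh$,
\[
\E\,\Risk(\fh)\leq4\,\E(1-yf_\theta(x))_++2\la\|\theta\|^2+\frac1n\log_2\det(\Id+\Cov/\la).
\]
\end{corollary}

The other two estimators obey~\eqref{eq:det} with a different constant. For the logistic loss this comes from self-concordance~\cite{Bach,MOBR}.

\begin{proposition}[Logistic loss and offset]\label{prop:LO}
Let the sample be separable and let $\tht$ solve~\eqref{eq:svm}. For \textup{(L)}, assume $32n^2\log^2(4n)\,\la\|\tht\|^2\leq1$. For \textup{(O)}, assume that $\|\Phi\|\leq R$ and that each class has at least two points. Then a positive multiple of $\fh$ equals $f_\theta+b$, and there are weights $a_i\geq0$ such that
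\begin{equation}\label{eq:P}
\min_i\,y_i(f_\theta(x_i)+b)\geq1,\qquad\theta=\sum_ia_iv_i,\qquad\sum_ia_i\leq\|\theta\|^2\leq9\|\tht\|^2.
\end{equation}
With $\Hh$ formed from these weights:
\begin{itemize}
\item for \textup{(L)}, $b=0$ and $\Loo\leq5\log\det(\Id+\Hh)$;
\item for \textup{(O)}, $|b|\leq R\|\theta\|$ and $\Loo\leq8\log\det(\Id+\Hh)+8\log(1+R^2\|\theta\|^2)$.
\end{itemize}
\end{proposition}

For (L), the operator $\Hh$ is within a factor $2$ of a multiple of the Hessian of the empirical risk at $\tht_\la$, which explains its name. Note that (M) satisfies~\eqref{eq:P} as well, by~\eqref{eq:kkt}.

\section{Exact Rates with Source and Capacity Conditions}\label{sec:gauss}

We first consider the model of~\cite{CLKZ}, with an arbitrary linear target.

\begin{ass}[Gaussian features, capacity condition]\label{a:gauss}
In an orthonormal basis $(e_j)_{j\geq1}$ of $\hh$, we have $\Phi(x)=\sum_j\sqrt{\sigma_j}\,x^{(j)}e_j$, where the $x^{(j)}$ are independent standard normal variables and $c_0j^{-\alpha}\leq\sigma_j\leq C_0j^{-\alpha}$ for some $\alpha>1$. The label is $y=\sign f^\star(x)$, where $f^\star(x)=\sum_jw_jx^{(j)}$ and $\sum_jw_j^2=1$.
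\end{ass}

The vector $\theta^\star=(w_j/\sqrt{\sigma_j})_j$ need not belong to $\hh$. The sample is always separable, since the features are almost surely linearly independent. We measure the bias by
\[
\A_\la^2=\min_{\theta\in\hh}\big\{\|f_\theta-f^\star\|_{L^2}^2+\la\|\theta\|^2\big\}=\sum_jw_j^2\frac{\la}{\sigma_j+\la}.
\]

\begin{theorem}[Bias-variance formula]\label{thm:gauss}
Under Assumption~\ref{a:gauss}, let $\fh$ be \textup{(M)}, or \textup{(L)} with any parameter at most $n^{-\alpha-3}$. There are $c,C,n_0>0$, depending only on $(\alpha,c_0,C_0)$, such that for every target and all $n\geq n_0$,
\[
c\,\inf_{\la>0}\Big\{\A_\la+\frac{\df_\la}n\Big\}\ \leq\ \E\,\Risk(\fh)\ \leq\ C\,\inf_{\la>0}\Big\{\A_\la+\frac{\df_\la}n\Big\}.
\]
\end{theorem}

The estimator thus achieves the best trade-off without any tuning. The theorem and the next corollary are proved in App.~\ref{app:gauss}.

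\begin{corollary}[Rates]\label{cor:source}
In the setting of Thm.~\ref{thm:gauss}, let $\gamma(r)=\frac{\alpha(1+2r)}{\alpha(1+2r)+2}$.
\begin{itemize}
\item[(a)] If $\|\Cov^{-r}\theta^\star\|\leq\mathsf L$ with $r\in(-1/2,0]$, then $\E\,\Risk(\fh)=O(n^{-\gamma(r)})$. For $\mathsf L$ larger than a constant, this rate is minimax optimal over the class.
\item[(b)] If $\theta^\star\in\hh$, then $\E\,\Risk(\fh)\asymp n^{-\alpha/(\alpha+2)}$, however regular $\theta^\star$ is.
\item[(c)] If $w_j^2\asymp j^{-1-\alpha(1+2r)}$ with $r>-1/2$, then $\E\,\Risk(\fh)\asymp n^{-\gamma(\min(r,0))}$ for $r\neq0$. For $r=0$ the rate is $n^{-\alpha/(\alpha+2)}(\log n)^{1/(\alpha+2)}$.
\end{itemize}
\end{corollary}

Part (c) is the prediction of~\cite{CLKZ}, whose source exponent is our $r+1/2$, with a logarithmic factor at the critical value. By (b), the maximum-margin classifier saturates at $r=0$, whereas Tikhonov regularization in the setting of~\cite{MOBR} benefits from regularity up to $r=1/2$.

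\section{Exact Rates for Smooth Decision Boundaries}\label{sec:bdry}

With Gaussian features it is enough to compare $\Hh$ with a multiple of $\Cov$. For a kernel on $\R^d$ this comparison is no longer sharp. Let $\X=[0,1]^d$.

\begin{ass}[Sobolev kernel]\label{a:ker}
We have $d\geq3$, and $\Phi$ is the canonical feature map of a reproducing kernel Hilbert space $\hh$ that is norm-equivalent to $H^m(\X)$, where $m=(d+\xi)/2$ and $0<\xi<d-1$.
\end{ass}

\begin{ass}[Smooth boundary]\label{a:bdry}
The label is $y=\sign g(x)$, where $g\in C^\infty(\R^d)$ and $\nabla g\neq0$ on $\Gamma=\{x\in\X:g(x)=0\}$. The input has a bounded density, which is bounded away from zero near some point of $\Gamma$ in the interior of $\X$.
\end{ass}

\begin{example}[Checking the assumptions]
The Laplace kernel has $\xi=1$, and the Mat\'ern kernel of index $\nu$ has $\xi=2\nu$. The estimator of~\cite{PSW} is \textup{(O)} with the kernel $-|x-x'|^\xi$, $0<\xi<2$. Because the offset is free, it equals \textup{(O)} with the fractional Brownian kernel $1+|x|^\xi+|x'|^\xi-|x-x'|^\xi$, which satisfies Assumption~\ref{a:ker} for every $d\geq3$. Their stripe and sphere models, with uniform inputs in a box, satisfy Assumption~\ref{a:bdry}.
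\end{example}

\begin{theorem}[Learning curve for smooth boundaries]\label{thm:bdry}
Under Assumptions~\ref{a:ker} and~\ref{a:bdry}, let $\fh$ be \textup{(M)}, \textup{(O)}, or \textup{(L)} with any parameter at most $n^{-4}$. There are $c,C,n_0>0$ such that for all $n\geq n_0$,
\[
c\,n^{-\frac{d-1+\xi}{3d-3+\xi}}\ \leq\ \E\,\Risk(\fh)\ \leq\ C\,n^{-\frac{d-1+\xi}{3d-3+\xi}}.
\]
\end{theorem}

The proof is in App.~\ref{app:bdry}. The lower bound holds for each fixed boundary, even a hyperplane, so it does not come from a minimax argument. For the upper bound, take the Laplace kernel in dimension $3$, where the rate is $n^{-3/7}$. Even with our estimate of $\|\tht\|$ (Lemma~\ref{lem:snorm}), the radius-margin bound gives only $n^{-1/7}$. The covering-number bound, of order $\|\tht\|^{d/m}/n$, gives $n^{-5/14}$.

Learning curves of kernel methods are often computed by replacing the features by Gaussian ones with the same operator $\Cov$. For maximum-margin classification this gives the wrong exponent.

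\begin{corollary}[Failure of Gaussian equivalence]\label{cor:univ}
Under Assumptions~\ref{a:ker} and~\ref{a:bdry}, let the input be uniform. Replace $\Phi(x)$ by a centered Gaussian vector with covariance $\Cov$, and keep the target $\theta^\star=g$. Then the test error of \textup{(M)} is of order $n^{-(d+\xi)/(3d+\xi)}$, which is polynomially larger than with the original features.
\end{corollary}

Indeed, the eigenvalues of $\Cov$ are of order $j^{-\alpha}$ with $\alpha=1+\xi/d$~\cite{ET}, and Cor.~\ref{cor:source}(b) applies. The exponent of Thm.~\ref{thm:bdry} is also $\alpha/(\alpha+2)$, but with $\alpha=1+\xi/(d-1)$. This is the capacity exponent of the kernel restricted to $\Gamma$.

\section{Sketch of the proof}\label{sec:sketch}

\paragraph{The determinant inequality.}
Let $u_i=\tht-\tht^{-i}$. The optimality conditions give
\[
\|u_i\|^2+\sum_{j\neq i}a_j|u_i\cdot v_j|\leq a_it_i.
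\]
Dropping the sum gives the bound of~\cite{JH}. We keep it. It says that the matrix $(a_j\,u_i\cdot v_j)_{i,j\in S}$ is diagonally dominant, so its determinant is large. On the other hand, this determinant is at most $\prod_ja_j$ times the product of the volumes spanned by the $u_i$ and by the $v_j$. When the dominance is weak the $u_i$ are short, and the two effects cancel exactly.

\paragraph{Bounding the norm.}
Let $\eps$ be the claimed rate. A multiple of the target, or of an approximation to it, has margin $1$ outside a strip of probability about $\eps$. The roughly $n\eps$ points of the strip are fitted by a correction. We obtain it from Gordon's theorem for Gaussian features, and from disjoint bump functions for Sobolev kernels. The rate is the value of $\eps$ at which the two pieces have comparable norms.

\paragraph{Bounding the determinant.}
For Gaussian features we use the concavity of $\log\det$. For smooth boundaries we pair~\eqref{eq:kkt} with $g$, which gives $\sum_ia_i|g(x_i)|\leq\|g\|\|\tht\|$, while $\sum_ia_i=\|\tht\|^2$. The dual mass therefore lies at mean distance $O(1/\|\tht\|)$ from $\Gamma$. An adaptive partition, in the manner of Birman and Solomyak~\cite{BiS}, turns this into a bound on the eigenvalues of $\Hh$.

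\paragraph{Lower bounds.}
A constant fraction of the points in the strip are much closer to the boundary than its width, yet $|\fh|\geq1$ at all of them. A function whose norm is of the order found above cannot achieve this with a steep slope or with narrow spikes. Its zero set must move away from the boundary by a distance of order $\eps$.

\section{Conclusion}

The leave-one-out error of the SVM is controlled by the log-determinant of one data-dependent operator, and this control is sharp enough to identify its learning curves. Our exact rates assume noiseless labels. The cases $d=2$ and $\xi\geq d-1$ remain open. When $\xi\geq d-1$, rare close pairs of points dominate the cost of our bump construction, and the exponent may be different.

\appendix
\section*{Organization of the Appendix}
\begin{itemize}
\item[\textbf{\ref{app:facts}}] \emph{Conventions and standard facts}
\item[\textbf{\ref{app:det}}] \emph{Leave-one-out inequalities} (Thm.~\ref{thm:det}, Cor.~\ref{cor:free}, Prop.~\ref{prop:LO})
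\item[\textbf{\ref{app:gauss}}] \emph{Gaussian features} (Thm.~\ref{thm:gauss}, Cor.~\ref{cor:source})
\item[\textbf{\ref{app:bdry}}] \emph{Smooth boundaries} (Thm.~\ref{thm:bdry})
\end{itemize}

\section{Conventions and standard facts}\label{app:facts}

The letters $c,C$ denote positive constants that do not depend on $n$ and may change from line to line. Euclidean norms are written $|\cdot|$, and $\|u\|_{\mathbf A}^2=u\cdot\mathbf Au$. For upper bounds we estimate $\E\,\Loo$ on $n$ points and then use~\eqref{eq:loo}. The shift from $n$ to $n+1$ changes only constants, since the conditions on the parameter of (L) are used with room to spare. We rely on the following known results.

\begin{itemize}
\item[(F1)] \emph{Concavity of $\log\det$.} For positive trace-class operators $\mathbf A,\mathbf B$,
\[
\log\det(\Id+\mathbf A)\leq\log\det(\Id+\mathbf B)+\Tr\big((\Id+\mathbf B)^{-1}(\mathbf A-\mathbf B)\big).
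\]
\item[(F2)] \emph{Gaussian vectors}~\cite{LM,Gordon}. Let $Z$ be centered Gaussian with covariance $\mathbf W\preceq\Id$ of trace $T$. Then $\PP(\|Z\|^2\leq T/2)\leq e^{-T/16}$ and $\PP(\|Z\|^2\geq5T)\leq e^{-T}$. The operator whose rows are $k$ independent copies of $Z$ has expected norm at most $\sqrt k+\sqrt T$.
\item[(F3)] \emph{Gordon's min-max theorem}~\cite{Gordon,TOH}. Let the matrix $G$ and the vectors $\eta,\eta'$ have independent standard normal entries. If $p,z$ range over compact sets and $\Psi$ is continuous, then
\[
\PP\Big(\min_p\max_z\,[p\cdot Gz+\Psi(p,z)]<0\Big)\leq2\,\PP\Big(\min_p\max_z\,[\,|p|\,\eta\cdot z+|z|\,\eta'\cdot p+\Psi(p,z)]\leq0\Big).
\]
\item[(F4)] \emph{Local polynomial approximation.} Let $Q$ be a cube of side $\tau$, let $|f|_{m,Q}$ be the Sobolev--Slobodeckij seminorm of order $m=(d+\xi)/2$, and let $\Pi_Q$ be the $L^2(Q)$-projection onto polynomials of degree less than $m$. Put $\zeta=\min(\xi,1)/2$. The remainder $\rho=f-\Pi_Qf$ satisfies, for $x,x'\in Q$,
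\[
|\rho(x)|\leq C\tau^{\xi/2}|f|_{m,Q},\qquad|\rho(x)-\rho(x')|\leq C\tau^{\xi/2}|f|_{m,Q}\,(|x-x'|/\tau)^\zeta.
\]
This is the Bramble--Hilbert lemma~\cite{DS} and the Sobolev embedding on the unit cube, rescaled. If each point of $\X$ lies in at most $k$ cubes of a family, then $\sum_Q|f|^2_{m,Q}\leq k|f|^2_{m,\X}$.
\item[(F5)] \emph{Remez inequality}~\cite{BG}. If $B$ is a ball, $E\subset B$ has at least half its volume, and $p$ is a polynomial, then $\sup_B|p|\leq C_{\rm R}\sup_E|p|$. The constant depends only on the degree and the dimension.
\end{itemize}

\section{Leave-one-out inequalities}\label{app:det}

\subsection{The determinant inequality}

Bounds of the following type go back to Ostrowski~\cite{Ost}. We include a proof.

\begin{lemma}\label{lem:dom}
Let $P$ be a real square matrix with zero diagonal such that $\sum_j|P_{ij}|\leq1-s_i$, where $s_i\in[0,1]$. Then $\det(I-P)\geq\prod_i\sqrt{s_i}$.
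\end{lemma}

\begin{proof}
The case of size one is clear. Otherwise, the determinant is affine in each row, and row $i$ ranges over a polytope with vertices $\pm(1-s_i)e_j$, $j\neq i$. We may therefore assume that row $i$ is $\pm(1-s_i)e_{\pi(i)}$ for a map $\pi$ without fixed points. If an index is outside the range of $\pi$, its column in $I-P$ is a unit vector, and deleting this index leaves the determinant unchanged. After finitely many deletions, $\pi$ is a permutation. Each of its cycles $\mathcal C$ has length at least two and contributes the factor
\[
1-\prod_{i\in\mathcal C}P_{i\pi(i)}\ \geq\ 1-\prod_{i\in\mathcal C}(1-s_i)\ \geq\ \max_{i\in\mathcal C}s_i\ \geq\ \prod_{i\in\mathcal C}\sqrt{s_i}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:det}]
The optimality conditions of~\eqref{eq:soft} read $\tht=\sum_ja_jv_j$, with $a_j=0$ if $\tht\cdot v_j>1$ and $a_j=U$ if $\tht\cdot v_j<1$. The last case does not occur when $U=\infty$. Likewise $\tht^{-i}=\sum_{j\neq i}a'_jv_j$. With $u_i=\tht-\tht^{-i}$,
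\begin{equation}\label{eq:u}
\|u_i\|^2=a_i\,u_i\cdot v_i+\sum_{j\neq i}(a_j-a'_j)\,u_i\cdot v_j.
\end{equation}
Every term of the sum is nonpositive, because a larger margin never comes with a larger dual variable.

We may assume $t_i>0$ for all $i\in S$. For such $i$ we have $a_i<U$, so $\tht\cdot v_i\geq1>\tht^{-i}\cdot v_i$ and $u_i\neq0$. Then~\eqref{eq:u} forces $a_i>0$. Hence $\tht\cdot v_i=1$ and $u_i\cdot v_i=t_i$.

Now let $i\neq j$ be in $S$. If $u_i\cdot v_j<0$, then $\tht^{-i}\cdot v_j>1$ and $a'_j=0$. If $u_i\cdot v_j>0$, then $a'_j=U\geq2a_j$. In both cases the $j$-th term of~\eqref{eq:u} is at most $-a_j|u_i\cdot v_j|$. Therefore
\[
\|u_i\|^2+\sum_{j\in S\setminus\{i\}}a_j|u_i\cdot v_j|\leq a_it_i.
\]
Set $s_i=\|u_i\|^2/(a_it_i)\in(0,1]$, $P_{ii}=0$ and $P_{ij}=-a_j\,u_i\cdot v_j/(a_it_i)$. Lemma~\ref{lem:dom} applies to $P$. The matrix $M=(u_i\cdot v_j)_{i,j\in S}$ has entries $a_it_i(I-P)_{ij}/a_j$, so $\det M=\det(I-P)\prod_{i\in S}t_i$. The Gram matrix of $(v_j)_{j\in S}$ has determinant $\det K_S$. The Cauchy--Schwarz inequality for Gram determinants and Hadamard's inequality now give
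\[
\prod_{i\in S}t_i^2s_i\ \leq\ (\det M)^2\ \leq\ \det(K_S)\prod_{i\in S}\|u_i\|^2\ =\ \det(K_S)\prod_{i\in S}a_it_is_i.
\]
This is~\eqref{eq:minor}. When $U=\infty$, sum it over all $S$. The left sides add up to $\prod_i(1+t_i)$. The right sides are the principal minors of the Gram matrix of the vectors $\sqrt{a_i}\,\Phi(x_i)$, so they add up to $\det(\Id+\Hh)$.
\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:free}]
Work with $n+1$ points and fix $0<\bar a\leq U/2$. At most $\sum_ia_i/\bar a$ indices have $a_i>\bar a$. For every set $S$ of errors among the other indices,~\eqref{eq:minor} gives $\det(\bar aK_S)\geq1$. Summing over $S$ shows that there are at most $\log_2\det(\Id+\bar a\sum_i\Phi(x_i)\otimes\Phi(x_i))$ such errors. By (F1),
\[
\E\,\Loo\leq\frac1{\bar a}\,\E\sum_ia_i+\log_2\det\big(\Id+(n+1)\bar a\,\Cov\big).
\]
For the hard margin, take $\bar a=1/((n+1)\la)$ and use~\eqref{eq:kkt}. For the soft margin, take $\bar a=U/2\leq1/((n+1)\la)$. By the optimality conditions, $\sum_ia_i=\|\tht\|^2+U\sum_i(1-\tht\cdot v_i)_+$, which is at most twice the value of~\eqref{eq:soft} at any $\theta$. In both cases we conclude with~\eqref{eq:loo}.
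\end{proof}

\subsection{Logistic loss and offset}

The next lemma tolerates constant factors in the dominance condition. Let $\omega(s)=\min(|s|,s^2)$.

\begin{lemma}\label{lem:peel}
Let $v_j$ be vectors of a Hilbert space, $a_j\geq0$ and $\kappa>0$. Suppose that for each $i$ in a set $E$ there is $u$ with $|u\cdot v_i|=1$ and $\|u\|^2+\sum_ja_j\,\omega(u\cdot v_j)\leq\kappa a_i$. Then $|E|\leq\kappa\log\det(\Id+\sum_ja_jv_j\otimes v_j)$.
\end{lemma}

\begin{proof}
For $S\subset E$ let $\mathbf A_S=\Id+\sum_{j\in S}a_jv_j\otimes v_j$. If $S$ is not empty, choose $i\in S$ maximizing $q=\|v_i\|^2_{\mathbf A_S^{-1}}$. (Thus $q^{-1/2}$ is the Dikin radius of~\cite{MOBR} for the subsample $S$.) Take the vector $u$ associated with $i$, and put $s=\sqrt q\,\|u\|_{\mathbf A_S}$. Then $|u\cdot v_j|\leq s$ for all $j\in S$, and in particular $s\geq1$. Hence $\omega(u\cdot v_j)\geq(u\cdot v_j)^2/s$ on $S$, and
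\[
\kappa a_i\geq\|u\|^2_{\mathbf A_S}/s=s/q\geq1/q.
\]
It follows that $\det\mathbf A_{S\setminus\{i\}}/\det\mathbf A_S=1-a_iq\leq e^{-1/\kappa}$. Removing the points of $E$ one at a time gives $\det\mathbf A_E\geq e^{|E|/\kappa}$.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:LO}]
\textbf{Case (L).} Define $\mu>0$ by $e^{-2\mu}=2\la\mu^2\|\tht\|^2$. The assumption on $\la$ says that $\mu\geq\log(4n)>1$. At $2\mu\tht$ the objective is at most $2e^{-2\mu}=4\la\mu^2\|\tht\|^2$. Therefore $\|\tht_\la\|^2\leq8\mu^2\|\tht\|^2$, and the margins $z_j=\tht_\la\cdot v_j$ satisfy
\[
\ell(z_j)\leq2ne^{-2\mu}\leq\tfrac12e^{-\mu}\leq\ell(\mu).
\]
So $z_j\geq\mu$. Put $\theta=\tht_\la/\mu$ and $a_j=|\ell'(z_j)|/(n\la\mu)$. Stationarity gives $\theta=\sum_ja_jv_j$, and then $\sum_ja_j\leq\sum_ja_j\,\theta\cdot v_j=\|\theta\|^2$. This proves~\eqref{eq:P}.

Let $i$ be an error. Put $\Delta=\tht_\la^{-i}-\tht_\la$, $\delta_j=\Delta\cdot v_j$ and $t=-\delta_i\geq\mu$. Subtracting the two stationarity conditions and pairing with $\Delta$ gives
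\[
n\la\|\Delta\|^2+\sum_{j\neq i}\big(\ell'(z_j+\delta_j)-\ell'(z_j)\big)\delta_j=|\ell'(z_i)|\,t.
\]
Since $|\ell'''|\leq\ell''$, we have $\ell''(z+s)\geq e^{-|s|}\ell''(z)$. As in~\cite[App.~B.1]{MOBR}, the $j$-th term is then at least $\ell''(z_j)|\delta_j|(1-e^{-|\delta_j|})$. Moreover $\ell''(z_j)\geq\frac12|\ell'(z_j)|$ because $z_j\geq0$, and $1-e^{-s}\geq\frac12\min(1,s)$ for $s\geq0$. Set $u=\Delta/t$, divide by $n\la\mu t$, and use $t\geq\mu\geq1$. We obtain $\|u\|^2+\frac14\sum_{j\neq i}a_j\omega(u\cdot v_j)\leq a_i$. Lemma~\ref{lem:peel} applies with $\kappa=5$.

\textbf{Case (O).} The optimality conditions give $\theta=\sum_ja_jv_j$, $\sum_ja_jy_j=0$ and $\sum_ja_j=\|\theta\|^2$. Also $\|\theta\|\leq\|\tht\|$, so~\eqref{eq:P} holds. Both classes are present, so $|b|\leq R\|\theta\|-1$. In particular $\sum_ja_j\geq R^{-2}$.

Let $i$ be an error and $t=1-y_i\fh^{-i}(x_i)\geq1$. Put $u_0=(\theta-\theta^{-i})/t$, $\beta=(b-b^{-i})/t$ and $\delta_j=y_j(f_{u_0}(x_j)+\beta)$. The vector $\theta^{-i}$ has least norm in a convex set containing $\theta$, so $\theta^{-i}\cdot u_0\geq0$. Hence
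\[
t\|u_0\|^2\leq\theta\cdot u_0=\sum_ja_j\delta_j,\qquad\text{where }a_j\delta_j\leq0\text{ for }j\neq i.
\]
If $a_i$ were zero, this would force $u_0=0$ and then $\beta=0$, contradicting $\delta_i\geq1$. So $a_i>0$, $\delta_i=1$, and $\|u_0\|^2+\sum_{j\neq i}a_j|\delta_j|\leq a_i$. It follows that
\[
\min_j\delta_j^2\leq\min_j|\delta_j|\leq2a_i\Big/\sum_ja_j\leq2R^2a_i.
\]
As $|\beta|\leq\min_j|\delta_j|+R\|u_0\|$, we get $\beta^2\leq6R^2a_i$. Lemma~\ref{lem:peel} applies in $\hh\oplus\R$ to the vectors $y_j(\Phi(x_j),R)$, with $u=(u_0,\beta/R)$ and $\kappa=8$. By Fischer's inequality, the resulting determinant is at most $\det(\Id+\Hh)(1+R^2\sum_ja_j)$.
\end{proof}

\section{Gaussian features}\label{app:gauss}

Constants in the proof of Thm.~\ref{thm:gauss} depend only on $(\alpha,c_0,C_0)$. Comparing sums with integrals gives, for $\la\leq1$,
\begin{equation}\label{eq:spec}
\df_\la\asymp\log\det(\Id+\Cov/\la)\asymp\la^{-1/\alpha},\qquad c\sqrt\la\leq\A_\la\leq1.
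\end{equation}
Let $Y=1+|\eta_1|+|\eta_2|$ for independent standard normal $\eta_1,\eta_2$. Put $C_1=2\,\E[Ye^{Y^2/12}]<\infty$ and $K=96C_1$. As $\la$ grows, $\A_\la$ increases continuously from $0$ to $1$, and $\df_\la$ decreases continuously from $\infty$ to $0$. So there is a unique $\nu$ with $\df_\nu=Kn\A_\nu$. Write $\A=\A_\nu$ and $N=\df_\nu$. By monotonicity,
\[
\A\leq\inf_\la\{\A_\la+\df_\la/n\}\leq(1+K)\A,
\]
so we must show $\E\,\Risk(\fh)\asymp\A$. For large $n$ we have $\nu\leq1$, and~\eqref{eq:spec} gives
\begin{equation}\label{eq:N}
N\geq c\,n^{2/(\alpha+2)},\qquad1/\nu\leq Cn^\alpha.
\end{equation}

\subsection{The norm}

\begin{lemma}\label{lem:gnorm}
For large $n$, we have $\nu\|\tht\|^2\leq4$ with probability at least $1-4e^{-N/96}$.
\end{lemma}

\begin{proof}
Divide the minimizer in the definition of $\A_\nu$ by $\A$. This gives $\theta_0$ with $\nu\|\theta_0\|^2\leq1$ and $f_{\theta_0}=f^\star/\A+e$, where $\|e\|_{L^2}\leq1$. Put $q_i=1-\theta_0\cdot v_i$. It suffices to find $u$ with $\|u\|_{\Cov+\nu\Id}\leq1$ and $u\cdot v_i\geq q_i$ for all $i$, because $\theta_0+u$ is then feasible in~\eqref{eq:svm}.

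\textbf{1) Reduction to a Gaussian matrix.} Equip the span of $e_1,\dots,e_J$ with the norm $\|\cdot\|_{\Cov+\nu\Id}$. The quadratic form $\|f_u\|_{L^2}^2$ has eigenvalues $\sigma_j/(\sigma_j+\nu)\leq1$ there. Let $V$ be the subspace on which $f_u$ is uncorrelated with $f^\star$ and $e$. It has codimension at most two. For $J$ and $n$ large, the matrix $W\preceq I$ of the form in an orthonormal basis of $V$ therefore has trace at least $N-3\geq N/2$. In this basis $(u\cdot v_i)_i=GW^{1/2}u$, where $G$ is a standard Gaussian matrix independent of $q$. Indeed, $(f_u(x_i))_{u\in V}$ is symmetric and independent of $(f^\star(x_i),e(x_i))$, which determines $y_i$ and $q_i$.

If no suitable $u$ exists, the compact convex set $\{GW^{1/2}u-q:|u|\leq1\}$ misses $\R_+^n$. By separation,
\[
\min_{p\geq0,\,|p|=1}\ \max_{|u|\leq1}\ p\cdot(GW^{1/2}u-q)<0.
\]
Apply (F3) conditionally on $q$, with $z=W^{1/2}u$, so that $|z|\leq1$. Choosing $u$ along $W^{1/2}\eta$ shows that the auxiliary value is at least $|W^{1/2}\eta|-(\sum_i\chi_i^2)^{1/2}$, where $\chi_i=(q_i+|\eta'_i|)_+$. The failure probability is thus at most
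\[
2\,\PP\big(|W^{1/2}\eta|^2\leq N/4\big)+2\,\PP\Big(\sum_i\chi_i^2\geq N/4\Big).
\]
The first probability is at most $e^{-N/32}$ by (F2).

\textbf{2) The second probability.} Split $e$ into a multiple of $f^\star$ and an independent part. Both have variance at most one, so
\[
\chi_i\leq\big(Y_i-(1/\A-1)|f^\star(x_i)|\big)_+,
\]
where $Y_i$ is a copy of $Y$ independent of $f^\star(x_i)$. Hence $\chi_i\leq Y_i$, and $\PP(\chi_i>0\mid Y_i)\leq2\A Y_i$. The last bound is trivial if $\A>1/2$. Otherwise it holds because $\chi_i>0$ requires $|f^\star(x_i)|\leq2\A Y_i$. We deduce $\E e^{\chi_i^2/12}\leq1+C_1\A$. By Markov's inequality, the second probability is at most $\exp(C_1n\A-N/48)=e^{-N/96}$.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:gauss}}

Let $\Omega$ be the event of Lemma~\ref{lem:gnorm}. On $\Omega$, for large $n$, the condition on (L) in Prop.~\ref{prop:LO} holds by~\eqref{eq:N}. Both estimators then satisfy~\eqref{eq:P} with $b=0$ and $\nu\|\theta\|^2\leq36$.

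\paragraph{Upper bound.}
By (F1) with $\mathbf B=\Cov/\nu$,
\[
\log\det(\Id+\Hh)\leq\log\det(\Id+\Cov/\nu)+\nu\sum_ia_i\|\Phi(x_i)\|^2_{(\Cov+\nu\Id)^{-1}}.
\]
By (F2), all the squared norms are at most $5N$ with probability at least $1-ne^{-N}$. If $\Omega$ also holds, then $\Loo\leq CN$ by~\eqref{eq:spec}, Thm.~\ref{thm:det} and Prop.~\ref{prop:LO}. Otherwise $\Loo\leq n$. By~\eqref{eq:N} we get $\E\,\Loo\leq CN=CKn\A$.

\paragraph{Lower bound.}
Let $\Phi^\perp=\Phi-f^\star\,\E[f^\star\Phi]$. This Gaussian vector is independent of $f^\star$ and has covariance $\Cov^\perp\preceq\Cov$. Write $f_\theta=Df^\star+\theta\cdot\Phi^\perp$ and $s=\|\theta\|_{\Cov^\perp}$. Testing the definition of $\A_\nu$ with $\theta/D$ gives $D^2\A^2\leq s^2+36$ on $\Omega$, which is trivial if $D=0$. The test error is $1/\pi$ times the angle between $f_\theta$ and $f^\star$. Hence
\[
\Risk(f_\theta)\geq\frac{s}{\pi\sqrt{s^2+D^2}}\geq\frac{s}{\pi\sqrt{2s^2+36}}\,\A.
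\]
It remains to find a constant $s_0\in(0,1]$ such that $\Omega\cap\{s>s_0\}$ has probability at least $1/2$.

Let $I=\{i:|f^\star(x_i)|\leq\A/14\}$. Its size is binomial with mean at least $n\A/20$. By~\eqref{eq:N}, $|I|\geq N/(40K)$ with probability tending to one, uniformly in the target. Put $\mathbf B=\Cov^\perp+s_0^2\nu\Id$. Given $I$, the vectors $\mathbf B^{-1/2}\Phi^\perp(x_i)$, $i\in I$, are independent Gaussian vectors. Their covariance is at most $\Id$, and its trace is at most $\df_{s_0^2\nu}\leq Cs_0^{-2/\alpha}N$. By (F2) and Markov's inequality, with probability at least $3/4$,
\[
\Big(\sum_{i\in I}(u\cdot\Phi^\perp(x_i))^2\Big)^{1/2}\leq4\big(\sqrt{|I|}+Cs_0^{-1/\alpha}\sqrt N\big)\|u\|_{\mathbf B}\qquad\text{for all }u\in\hh.
\]
For large $n$, these two events and $\Omega$ hold together with probability at least $1/2$. Suppose they hold and $s\leq s_0$. Then $|D|\leq7/\A$, so $|\theta\cdot\Phi^\perp(x_i)|\geq1/2$ for $i\in I$. Also $\|\theta\|_{\mathbf B}^2\leq37s_0^2$. Taking $u=\theta$ and dividing by $\sqrt{|I|}$ gives $\frac12\leq C(s_0+s_0^{1-1/\alpha})$. Since $\alpha>1$, this is false when $s_0$ is a small enough constant. \qed

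\subsection{Proof of Cor.~\ref{cor:source}}

In (a), $\A_\la^2\leq\sum_jw_j^2(\la/\sigma_j)^{1+2r}\leq\mathsf L^2\la^{1+2r}$. In (b), $c\la\leq\A_\la^2\leq\la\|\theta^\star\|^2$ for $\la\leq1$. In (c), splitting the sum at $j=\la^{-1/\alpha}$ shows that $\A_\la^2$ is of order $\la^{1+2r}$, $\la\log(1/\la)$ or $\la$, according as $r<0$, $r=0$ or $r>0$. Balancing $\A_\la$ with $\la^{-1/\alpha}/n$ gives the stated rates.

For minimax optimality, let $\beta=\alpha(1+2r)/2$, $k=\lceil(100n)^{1/(1+\beta)}\rceil$ and $\eps=k^{-\beta}\asymp n^{-\gamma(r)}$. For $\varsigma$ uniform in $\{-1,1\}^k$, take $f^\star$ proportional to $x^{(1)}+\eps k^{-1/2}\sum_{j\leq k}\varsigma_jx^{(j+1)}$. These targets satisfy the source condition with a constant $\mathsf L$.

Fix $x$ and let $\varrho^2=k^{-1}\sum_{j\leq k}(x^{(j+1)})^2$. By Hoeffding's inequality, the label differs from $\sign x^{(1)}$ with probability $p\leq\exp(-(x^{(1)})^2/(2\eps^2\varrho^2))$. Its entropy is at most $2\sqrt p$, whose mean over $x$ is at most $3\eps$. So the mutual information between $\varsigma$ and the sample is at most $3n\eps\leq3k/100$.

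A Hamming ball of radius $k/4$ has probability at most $e^{-k/8}$. By Fano's inequality in the form of~\cite{DW}, any estimate of $\varsigma$ has more than $k/4$ wrong signs with probability at least $1-(3k/100+\log2)/(k/8)$, which exceeds $1/2$ for large $n$. Two targets that differ in $k/4$ signs make an angle of at least $\eps/\sqrt2$. Given a classifier, estimate $\varsigma$ by the target whose labels it matches best. By the triangle inequality, its test error is at least $\eps/(2\sqrt2\pi)$ with probability at least $1/2$. \qed

\section{Smooth boundaries}\label{app:bdry}

We identify $\theta$ with $f_\theta$. The features are bounded by some $R$, because $m>d/2$. Set
\[
h=n^{-2/(3d-3+\xi)},\qquad\eps=h^{m-1/2},\qquad N=h^{1-d}.
\]
Then $\eps$ is the claimed rate, and
\begin{equation}\label{eq:scales}
n\eps=N,\qquad Nh^{-\xi}=\eps^{-2},\qquad\eps\geq n^{-1/2},\qquad\eps/h\to0.
\end{equation}
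We will also use that, for all $x\in\X$ and $r,t>0$,
\begin{equation}\label{eq:vol}
\vol\{x'\in\X:\ |x'-x|\leq r,\ |g(x')|\leq t\}\leq C\,t\,r^{d-1}.
\end{equation}
To see this, cover $\Gamma$ by finitely many open balls, on each of which some partial derivative of $g$ is bounded away from zero. On the rest of $\X$ we have $|g|\geq t_0>0$. For $t<t_0$ the bound follows from Fubini's theorem. For $t\geq t_0$, the volume is at most $(2r)^{d-1}$.

\subsection{The norm}

\begin{lemma}\label{lem:snorm}
The sample is almost surely separable, and $\E\|\tht\|^2\leq C\eps^{-2}$.
\end{lemma}

\begin{proof}
Let $I=\{i:|g(x_i)|\leq2\eps\}$. For $i\in I$ put $r_i=\frac14\min(h,\min_{j\in I\setminus\{i\}}|x_i-x_j|)$. Fix a smooth function $\varphi$ supported in the unit ball, with $0\leq\varphi\leq1=\varphi(0)$, and let
\[
f=\frac g\eps+\sum_{i\in I}y_i\varphi_i,\qquad\varphi_i(x)=\varphi\Big(\frac{x-x_i}{r_i}\Big).
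\]
The bumps have disjoint supports. So $y_if(x_i)\geq1$ for $i\in I$, and $y_if(x_i)\geq2-1$ for $i\notin I$. Thus $f$ is feasible.

Any pair of points meets the supports of at most two bumps. The definition of the Sobolev--Slobodeckij norm therefore gives $\|\sum_iy_i\varphi_i\|_{H^m}^2\leq2\sum_i\|\varphi_i\|_{H^m}^2\leq C\sum_ir_i^{-\xi}$. For $r\leq h$, a union bound and~\eqref{eq:vol} give
\[
\PP(4r_i<r\mid x_i)\leq Cn\eps r^{d-1}=C(r/h)^{d-1}.
\]
Since $\xi<d-1$, it follows that $\E[r_i^{-\xi}\mid x_i]\leq Ch^{-\xi}$. Finally $\E|I|\leq Cn\eps=CN$, so $\E\|f\|^2\leq C(\eps^{-2}+Nh^{-\xi})\leq C\eps^{-2}$.
\end{proof}

\subsection{The determinant}

\begin{lemma}\label{lem:sdet}
For any points $x_i\in\X$ and weights $a_i\geq0$, let $T=\sum_ia_i(1+|g(x_i)|/h)$. Then
\[
\log\det(\Id+\Hh)\leq CN(1+\eps^2T).
\]
\end{lemma}

\begin{proof}
Since $\log(1+Ms)\leq M\log(1+s)$ for $M\geq1$, we may assume $T\leq\eps^{-2}$. Let $\mu=\sum_ia_i\delta_{x_i}$ and fix $s>0$. Call a dyadic cube $Q$ of side $\tau$ \emph{heavy} if $\mu(Q)\tau^\xi>s$. Faces are assigned so that the cubes of each generation partition $\X$.

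\textbf{1) Counting heavy cubes.} There are at most $T\tau^\xi/s$ heavy cubes of side $\tau$. For a second bound, let $t>0$. By~\eqref{eq:vol} and because $g$ is Lipschitz on $\X$, at most $C(t+\tau)\tau^{-d}$ cubes of side $\tau$ meet $\{|g|\leq t\}$. The other cubes have total mass at most $Th/t$, so at most $Th\tau^\xi/(st)$ of them are heavy. Optimize in $t$, write $\tau=hu$, and use~\eqref{eq:scales}. The number of heavy cubes of side $\tau$ is at most
\[
CN\min\big\{u^\xi/s,\ \ u^{1-d}+u^{(\xi-d)/2}s^{-1/2}\big\}.
\]
We sum the first bound over the dyadic scales with $u\leq s^{1/(d+\xi)}$, and the second over the others. All the sums are geometric, since $0<\xi<d$. The total number of heavy cubes is at most
\[
\mathcal N(s)=CN\big(s^{-d/(d+\xi)}+s^{-(d-1)/(d+\xi)}\big).
\]

\textbf{2) Counting eigenvalues.} Starting from $\X$, split heavy cubes until none is left. This gives a partition into at most $1+2^d\mathcal N(s)$ cubes. If $\Pi_Qf=0$ on each of them, then by (F4),
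\[
f\cdot\Hh f=\int f^2\,d\mu\leq C\sum_Q\mu(Q)\tau_Q^\xi|f|_{m,Q}^2\leq C_2\,s\,\|f\|^2.
\]
These functions form a subspace of codimension at most $C(1+\mathcal N(s))$. By the min-max principle, this also bounds the number of eigenvalues of $\Hh$ larger than $C_2s$.

\textbf{3) Conclusion.} Let $k(s)$ be the number of eigenvalues larger than $s$. Since $\|\Hh\|\leq R^2\eps^{-2}$,
\[
\log\det(\Id+\Hh)=\int_0^{R^2\eps^{-2}}\frac{k(s)}{1+s}\,ds\leq C\log(1+R^2\eps^{-2})+C\int_0^\infty\frac{\mathcal N(s)}{1+s}\,ds\leq CN.
\]
The last integral converges because both exponents in $\mathcal N$ lie in $(-1,0)$.
\end{proof}

\subsection{Functions of small norm that fit the sample}

\begin{lemma}\label{lem:slow}
For every $M\geq1$ there is $c_M>0$ such that the following holds with probability tending to one. Every $f$ with $\|f\|_{H^m}\leq M/\eps$ and $\min_i|f(x_i)|\geq1$ has $\Risk(f)\geq c_M\eps$.
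\end{lemma}

\begin{proof}
We work near the point of $\Gamma$ given by Assumption~\ref{a:bdry}, where the density is bounded below. After permuting coordinates, write $x=(\bar x,z)\in\R^{d-1}\times\R$. Locally $\Gamma$ is a smooth graph $z=\psi(\bar x)$, with opposite labels on its two sides. Choose $\asymp N$ points $o_k=(\bar o_k,\psi(\bar o_k))$, with the $\bar o_k$ on a grid of mesh $h$. Let $Q_k(\tau)$ be the cube of side $\tau$ centered at $o_k$. We can arrange that these cubes stay in our neighborhood for all $\tau$ up to a constant $\tau_0$. Put $Q_k=Q_k(h)$, $P_k=\Pi_{Q_k}f$ and $G_k=\sup_{Q_k}|\nabla P_k|$.

We will choose a small constant $\kappa\in(0,1]$, then a small constant $\delta$, and finally take $n$ large. The constants $c,C$ may depend on $M$, but not on $\kappa$ or $\delta$.

\textbf{1) Slopes.} By (F4), the polynomials $\Pi_{Q_k(\tau/2)}f$ and $\Pi_{Q_k(\tau)}f$ differ by at most $C\tau^{\xi/2}|f|_{m,Q_k(\tau)}$ on the smaller cube. By equivalence of norms on polynomials, their gradients differ there by at most $C\tau^{\xi/2-1}|f|_{m,Q_k(\tau)}$. Telescoping over $\tau=2^jh\leq\tau_0$ gives
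\[
G_k\leq C\|f\|_{H^m}+C\sum_\tau\tau^{\xi/2-1}|f|_{m,Q_k(\tau)}.
\]
A point lies in at most $C(\tau/h)^{d-1}=CN\tau^{d-1}$ of the cubes $Q_k(\tau)$. By Minkowski's inequality and $d+\xi>3$,
\begin{equation}\label{eq:budget}
\sum_kG_k^2\leq CN\|f\|_{H^m}^2\Big(1+\sum_\tau\tau^{(d+\xi-3)/2}\Big)^2\leq\frac{CN}{\eps^2}.\qquad\text{Also}\quad\sum_k|f|^2_{m,Q_k}\leq\frac C{\eps^2}.
\end{equation}

\textbf{2) Points very close to the boundary.} Since $\eps/h\to0$, there is a constant $c_1\in(0,1/4)$ such that, for large $n$, the cube $Q_k$ contains $\{|\bar x-\bar o_k|\leq2c_1h,\ |z-\psi(\bar x)|\leq\eps\}$. The sets
\[
D_k=\{|\bar x-\bar o_k|\leq c_1h,\ |z-\psi(\bar x)|\leq\kappa\eps\}
\]
are disjoint and have probability at least $c\kappa\eps h^{d-1}=c\kappa/n$. Each contains a sample point with probability at least $c\kappa$, and these events are pairwise negatively correlated. By Chebyshev's inequality, at least $c\kappa N$ of the $D_k$ are occupied, with probability tending to one. This event does not depend on $f$, and we assume it from now on. By~\eqref{eq:budget} and~\eqref{eq:scales}, at least half of the occupied indices satisfy
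\begin{equation}\label{eq:good}
G_k\leq\frac{C}{\sqrt\kappa\,\eps},\qquad h^{\xi/2}|f|_{m,Q_k}\leq\frac C{\sqrt\kappa}.
\end{equation}

\textbf{3) Errors near each such point.} Fix such an index $k$ and a sample point $x_i=(\bar x_i,z_i)\in D_k$. Let $B\subset\R^{d-1}$ be the ball of radius $\delta h$ around $\bar x_i$, where $\delta\leq c_1$. For $\bar x\in B$, consider the vertical segment
\[
J(\bar x)=\{(\bar x,z):\ |z-\psi(\bar x)|\leq\kappa\eps\}\subset Q_k.
\]
For large $n$, its points are within $C\delta h$ of $x_i$. By (F4) and~\eqref{eq:good}, the remainder $\rho=f-P_k$ differs on $J(\bar x)$ from $\rho(x_i)$ by at most $C\kappa^{-1/2}\delta^\zeta$. We take $\delta=\min(c_1,\kappa^{1/\zeta})$, so that this is at most $C\sqrt\kappa$.

Let $\tilde\psi$ be the Taylor polynomial of $\psi$ at $\bar o_k$ of degree $\lceil m\rceil$. On $B$ we have $|\psi-\tilde\psi|\leq Ch^m=C\eps\sqrt h\leq\kappa\eps$ for large $n$. The function $p(\bar x)=P_k(\bar x,\tilde\psi(\bar x))+\rho(x_i)$ is a polynomial of bounded degree, and
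\[
|f(x)-p(\bar x)|\leq2\kappa\eps G_k+C\sqrt\kappa\leq C_3\sqrt\kappa\qquad\text{for }\bar x\in B,\ x\in J(\bar x).
\]
In particular $|p(\bar x_i)|\geq1-C_3\sqrt\kappa$, whereas $|p(\bar x)|\leq C_3\sqrt\kappa$ whenever $f$ has a zero on $J(\bar x)$. Choose $\kappa$ so that $(1+C_{\rm R})C_3\sqrt\kappa<1$. By (F5), $f$ has no zero on $J(\bar x)$ for at least half of the $\bar x\in B$. On each such segment $f$ has constant sign, so it misclassifies half of the segment.

\textbf{4) Conclusion.} Each index satisfying~\eqref{eq:good} contributes at least $c\kappa\eps(\delta h)^{d-1}$ to the test error, on disjoint sets. There are at least $c\kappa N$ of them, so $\Risk(f)\geq c\kappa^2\delta^{d-1}\eps$.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:bdry}}

Let $\Omega$ be the event that the hypothesis of Prop.~\ref{prop:LO} holds; for (M) it is the whole space. For (O), both classes have positive probability, so $\Omega$ fails with exponentially small probability. For (L), Lemma~\ref{lem:snorm} and Markov's inequality bound the failure probability by $C\la n^2\log^2(4n)\,\eps^{-2}$, which is at most $C\eps$ by~\eqref{eq:scales}. In all cases $\PP(\Omega^c)\leq C\eps$, and~\eqref{eq:P} holds on $\Omega$.

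\paragraph{Upper bound.}
Since $y_ig(x_i)=|g(x_i)|$ and $g\in\hh$, we have on $\Omega$
\[
\sum_ia_i|g(x_i)|=\theta\cdot g\leq C\|\theta\|.
\]
As $h\geq\eps$, the quantity in Lemma~\ref{lem:sdet} satisfies $T\leq\|\theta\|^2+C\|\theta\|/\eps\leq C(\|\tht\|^2+\eps^{-2})$. Thm.~\ref{thm:det} and Prop.~\ref{prop:LO} then give
\[
\Loo\leq CN(1+\eps^2\|\tht\|^2)+8\log(1+9R^2\|\tht\|^2)\qquad\text{on }\Omega.
\]
By Lemma~\ref{lem:snorm} and Jensen's inequality, $\E\,\Loo\leq CN+C\log n+n\,\PP(\Omega^c)\leq Cn\eps$. We conclude with~\eqref{eq:loo}.

\paragraph{Lower bound.}
On $\Omega$, the function $f=f_\theta+b$ has the same test error as $\fh$. It satisfies $\min_i|f(x_i)|\geq1$ and $\|f\|_{H^m}\leq C\|\tht\|$. By Lemma~\ref{lem:snorm} and Markov's inequality, $C\|\tht\|\leq M/\eps$ with probability at least $3/4$, for a large enough constant $M$. By Lemma~\ref{lem:slow}, $\Risk(\fh)\geq c_M\eps$ with probability at least $1/2$ for large $n$. \qed

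\end{document}
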